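\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\O{\mathcal{O}}
\def\X{\mathcal{X}}
\def\1{\mathbf{1}}
\def\OPT{\mathrm{OPT}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Online DR-Submodular Maximization Against Price-Dependent Policies:\\ The Optimal Bandit Ratio Is $\tilde\Theta(n^{-1/4})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online monotone DR-submodular maximization in $n$ dimensions under a long-term budget, when the i.i.d.\ price vector of each round is posted before the action is chosen. The utilities are adversarial. The benchmark is the best map from prices to actions that meets the budget in expectation. Under full information, the usual ratio $1-\frac1e$ is attainable against this benchmark. Our main result is that under bandit feedback the optimal ratio is $\tilde\Theta(n^{-1/4})$. More generally, it is $\tilde\Theta((\kappa/n)^{1/4})$ if the learner may spend $\kappa$ times the budget. We attain this ratio in polynomial time, with $\tilde\O(T^{2/3})$ regret and no constraint violation, by measuring marginal utilities at a short list of sets that also serves prices not yet seen. The matching lower bound uses a two-level family of matroids. It holds for a fixed utility, a known price distribution, unlimited computation and polynomially many gradient queries per round.
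\end{abstract}

\section{Introduction}
In online optimization, a learner picks actions $x_1,\dots,x_T$, collects utilities $f_t(x_t)$, and is usually compared with the best fixed action \cite{zink}. When actions cost money, a budget ties the rounds together. Raut, Sadeghi and Fazel \cite{rsf} treated this problem for adversarial monotone DR-submodular utilities and linear costs with i.i.d.\ price vectors $p_t$. They earn a $1-\frac1e$ fraction of the utility of the best fixed affordable action, with $\tilde\O(\sqrt T)$ regret and budget violation. They leave bandit feedback as an open direction.

In their model $p_t$ is revealed after the action, so only its mean matters. In two of their applications, crowdsourcing and production on demand, prices are often quoted first. A buyer who sees prices wants to buy what is cheap today, and a fixed action is then a weak benchmark. For example, let $f_t(x)=1-\prod_i(1-x_i)$ with $n\ge2$. Suppose that in each round one random item is free and the others cost $1$. With budget $\rho$ per round, a fixed action earns at most $2\rho$, while taking the free item earns $1$.

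We therefore compete with \emph{all policies}, that is, all maps from prices to actions. A price vector may never recur, so what is learned at one price has to be used at others. For linear rewards and i.i.d.\ action sets, this is possible with no loss in the ratio, even under bandit feedback \cite{nv,lwz}. Under diminishing returns, the worth of an item depends on what is bought with it, and hence on the prices of all other items. We determine how much this costs. Our contributions are the following.
\begin{itemize}
\item Section \ref{alg} presents the Online Lagrangian Policy Ascent (OLPA) algorithm, which never exceeds its budget. Section \ref{easy} shows that it has ratio $1-\frac1e$ against all policies under full information. The same holds under bandit feedback if item prices are independent and utilities are multilinear. These two results combine known ideas and serve as a baseline.
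\item Section \ref{bandit} treats bandit feedback and arbitrary price distributions. With $\kappa$ times the budget of the benchmark, OLPA has ratio $\tilde\Omega((\kappa/n)^{1/4})$.
\item Section \ref{lower} shows that this is optimal, up to logarithmic factors, for every $1\le\kappa\le n$. The bound covers every learner that extracts polynomially many bits from each utility. In particular, a constant ratio needs $\tilde\Omega(n)$ times the budget.
\end{itemize}
The lemmas are proved in the Appendix.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. The indicator vector of $S$ is $\1_S$, and $\1[\cdot]$ is the indicator of an event. The symbols $\preceq,\vee,\wedge$ act entry-wise. The Euclidean norm is $\|\cdot\|$, and $\mathcal P_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$. For $y\in[0,1]^N$, $Y\sim y$ is a random set containing each $i$ independently with probability $y_i$. A tilde hides powers of $\log(nT)$.

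\section{Preliminaries}
\subsection{DR-submodular functions}
\begin{definition}
A continuous $f:[0,1]^n\to\R$ is DR-submodular if $f(x+u\1_{\{i\}})-f(x)\ge f(y+u\1_{\{i\}})-f(y)$ whenever $x\preceq y$, $u\ge0$ and all four points lie in the cube.
\end{definition}
Equivalently, $f$ is concave in each coordinate and \emph{lattice submodular}, meaning $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$. Such a function is concave along non-negative directions \cite{bian}. We call $f$ normalized if $f(0)=0$.

\subsection{Submodular set functions}
For a set function $\phi$ on $[N]$, let $\phi(i\mid S)=\phi(S\cup\{i\})-\phi(S)$. Its multilinear extension is $\Phi(y)=\E_{Y\sim y}\,\phi(Y)$. We use four standard facts. Part (a) goes back to \cite{nwf}, and (d) is the one-item selection rule of \cite{alaei}.

\begin{lemma}\label{basic}
Let $\phi$ be normalized, monotone and submodular, and let $Y\sim y$.
\begin{enumerate}
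\item[(a)] For all sets $O,S_1,\dots,S_N$, we have $\phi(O)\le\phi(\bigcup_iS_i)+\sum_{i\in O}\phi(i\mid S_i)$.
\item[(b)] $\sum_iy_i\,\E\,\phi(i\mid Y)\le\Phi(y)$.
\item[(c)] If $\sigma\ge1$ and $y_i\ge1/\sigma$ for all $i\in O$, then $\phi(O)\le\sigma\Phi(y)$.
\item[(d)] If $y(C)\le s$, one can randomly select at most one element of $Y\cap C$ so that each $i\in C$ is selected with probability $y_i/(1+s)$. Hence $\sum_iy_i\phi(\{i\})\le(1+\|y\|_1)\Phi(y)$.
\end{enumerate}
\end{lemma}

\section{Problem statement}
Our benchmark $\OPT$ is the value of the following offline problem over measurable policies:
\begin{equation}\label{prob}
\begin{array}{ll}
\mbox{maximize}&\sum_{t=1}^T\E_{p\sim\D}\,f_t(\pi(p))\\
\mbox{subject to}&\pi:[0,1]^n\to\X,\qquad T\,\E_{p\sim\D}\langle p,\pi(p)\rangle\le B_T.
\end{array}
\end{equation}
In round $t$, the learner sees $p_t$, chooses $x_t\in\X$, pays $\langle p_t,x_t\rangle$ and earns $f_t(x_t)$. Its budget is $\kappa B_T$ for an integer $\kappa\in[n]$, and the basic case is $\kappa=1$. We assume the following.

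\smallskip\noindent
\textbf{A1.} $\X=[0,1]^n$, and $\rho:=B_T/T$ lies in $(0,n]$.\\
\textbf{A2.} The functions $f_t:\X\to[0,1]$ are fixed in advance. They are normalized, monotone, DR-submodular and $\beta$-Lipschitz.\\
\textbf{A3.} The prices $p_t\in[0,1]^n$ are i.i.d.\ from an unknown distribution $\D$.
\smallskip

Information about $f_t$ arrives after $x_t$ is played. Under \emph{full information}, the learner receives $f_t$ and may consult it in any later round. Under \emph{bandit feedback}, it receives $f_t(x_t)$. Under \emph{$Q$-bit feedback}, it names any map from functions to $\{0,1\}^Q$ and receives the image of $f_t$.

Our bandit algorithms work unchanged if $f_t(x_t)$ is replaced by the bit $\1[f_t(x_t)\ge u_t]$, with $u_t$ uniform in $[0,1]$. So they are also algorithms for $Q=1$.

\subsection{Performance metric}
\begin{definition}
For $\alpha\in(0,1]$, the $\alpha$-regret and the cumulative constraint violation are
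\[
R_T(\alpha)=\alpha\,\OPT-\E\sum_{t=1}^Tf_t(x_t),\qquad C_T=\sum_{t=1}^T\langle p_t,x_t\rangle-\kappa B_T.
\]
\end{definition}
We look for the largest $\alpha$ for which $R_T(\alpha)$ and $\E C_T$ can be bounded by $\mathrm{poly}(n,\beta,1/\rho)\,T^{1-\Omega(1)}$. The polynomial dependence on $n$ matters, since an exponentially long horizon would let the learner treat each cell of a price grid separately.

\begin{table}[t]\centering\small
\begin{tabular}{c|c|c|c|c|c}
Result&Utility&Benchmark&Feedback&Ratio&Regret in $T$\\\hline
\cite{rsf}&DR-submodular&fixed action&gradients&$1-1/e$&$\O(\sqrt T)$\\
\cite{lwz}$^{(a)}$&linear&all policies&bandit&$1$&$\tilde\O(\sqrt T)$\\\hline
Theorem \ref{thm1}&DR-submodular&all policies&full&$1-1/e$&$\O(\sqrt T)$\\
Theorem \ref{thm1}$^{(b)}$&multilinear&all policies&bandit&$1-1/e$&$\O(T^{2/3})$\\
Theorem \ref{thm2}&DR-submodular&all policies&bandit&$\tilde\Omega(n^{-1/4})$&$\tilde\O(T^{2/3})$\\
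Theorem \ref{thm3}&DR-submodular&all policies&$\mathrm{poly}(n,T)$ bits&$\tilde\O(n^{-1/4})$&---
\end{tabular}
\caption{Ratios for $\kappa=1$. Row (a) has i.i.d.\ action sets and no budget. Row (b) assumes independent item prices. The last row is an impossibility result.}\label{tab}
\end{table}

\subsection{Related work}
Online continuous DR-submodular maximization was introduced in \cite{chk}, and long-term constraints are studied in \cite{sf,rsf,naq}. Bandit algorithms for submodular utilities include \cite{sg,wan} and the recent \cite{wz,nt}. All of these compete with a fixed action.

Competing with all policies under i.i.d.\ contexts and adversarial rewards is well understood for linear rewards \cite{nv,no,lwz}, and for finitely many arms when feedback transfers between contexts \cite{sz}. Other contextual results assume a finite policy class \cite{bls} or a regression oracle for a class containing the utility \cite{fr}. In online resource allocation \cite{blm}, the utility is also seen before acting, so it need not be learned. Table \ref{tab} compares the closest results with ours.

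\section{Online Lagrangian Policy Ascent (OLPA) algorithm}
We first describe the part of the algorithm that manages the budget. We then give three rules for playing and learning, and analyze them in turn.

\subsection{Algorithm}\label{alg}
Algorithm \ref{olpa} runs one copy of gradient ascent for every price vector, as in \cite{no}. The copies share a multiplier in $[0,1/\rho]$, as in Lagrangian methods for knapsack bandits \cite{isss}. Only the update maps $v_k$ and the multipliers are stored. When a price $p$ arrives, the state $z_k(p)$ is computed by replaying $k-1$ updates. We assume that the epoch length $H$ is at most $T$, since otherwise our bounds are trivial.

\begin{algorithm}[t]
\caption{Online Lagrangian Policy Ascent (OLPA)}\label{olpa}
\begin{algorithmic}
\STATE \textbf{Input:} epoch length $H$, dimension $N\ge n$, cost map $c:[0,1]^n\to[0,1]^N$, bound $G$, and one of the rules (I), (II), (III).
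\STATE Set $K=\lfloor T/H\rfloor$, $\eta=\sqrt{N/K}/(G+\sqrt N/\rho)$, $\eta'=1/(\rho n\sqrt K)$, $z_1\equiv0$ and $\lambda_1=0$.
\FOR{$k=1$ \textbf{to} $K$}
\STATE If $\sum_{k'\le k-2}s_{k'}>\rho K-2n$, leave the loop.
\STATE In each of the $H$ rounds $t$ of epoch $k$, compute $z_k(p_t)$ and play $x_t$ as the rule prescribes.
\STATE Store the map $v_k:[0,1]^N\to\R^N$ given by the rule.
\STATE Set $s_k=\frac1{\kappa H}\sum_{t\text{ in epoch }k}\langle p_t,x_t\rangle$.
\STATE Define $z_{k+1}(p)=\mathcal P_{[0,1]^N}\big(z_k(p)+\eta\,(v_k(z_k(p))-\lambda_kc(p))\big)$ for all $p$.
\STATE Set $\lambda_{k+1}=\mathcal P_{[0,1/\rho]}\big(\lambda_k+\eta'(s_k-\rho)\big)$.
\ENDFOR
\STATE Play $0$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

Let $\theta$ be the number of epochs executed, and let $\F_k$ be the history through epoch $k$. For $k>\theta$, put $s_k=0$ and freeze $z_k$ and $\lambda_k$. From now on, $p\sim\D$ is an extra price vector, independent of the whole run.

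\begin{lemma}\label{meta}
OLPA always satisfies $C_T\le0$. Suppose that $\|v_k(z)\|\le G$ for all $k,z$. Suppose also that for some $\delta\ge0$, on the event $\{k\le\theta\}$,
\[
\E[s_k\mid\F_{k-1}]\le\E[\langle c(p),z_k(p)\rangle\mid\F_{k-1}]+\delta.
\]
Then every $o:[0,1]^n\to[0,1]^N$ with $\E\langle c(p),o(p)\rangle\le\rho$ satisfies
\[
\E\Big[\sum_{k=1}^\theta\langle v_k(z_k(p)),o(p)-z_k(p)\rangle+K-\theta\Big]\le\mathcal R:=G\sqrt{NK}+\frac{4N\sqrt K+\delta K}{\rho}.
\]
\end{lemma}

The bandit rules (II) and (III) share a pattern. They set $v_1=0$. In each epoch $k\ge2$, they replace the action of one uniformly random round by a \emph{probe}, following \cite{ak}. A probe loses at most $1$ in utility and costs at most $n$, so we will have $\delta=n/H$.

The probe and $v_k$ are built from $z_k$, the prices of epoch $k-1$ and fresh coins. Thus $z_k$ is determined by $\F_{k-2}$ and the coins of epoch $k-1$, while $\{k\le\theta\}$ is determined by $\F_{k-2}$. Therefore
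\begin{equation}\label{fresh}
\text{given $z_k$ and $\1[k\le\theta]$, the prices of epoch $k-1$ and $p$ are i.i.d.\ from $\D$.}
\end{equation}
A similar staggering of epochs is used in \cite{sz}.

A bar will denote the average over an epoch. Bounding the first epoch and the leftover rounds trivially, any functions $u_t$ with values in $[0,1]$ satisfy
\begin{equation}\label{epochs}
\sum_{t=1}^T\E\,u_t(p)\le H\,\E\Big[\sum_{k=2}^\theta\bar u_k(p)+K-\theta\Big]+2H.
\end{equation}

\subsection{Performance analysis with full information or independent prices}\label{easy}
Let $\zeta\in[0,1]$ have density $e^{\zeta-1}/(1-\frac1e)$. For a continuously differentiable $f$ as in A2, the boosting inequality of \cite{boost} states that
\begin{equation}\label{boost}
f(o)\le\frac{f(z)}{1-1/e}+\E\langle\nabla f(\zeta z),o-z\rangle\qquad\text{for all }o,z\in\X.
\end{equation}
To see this, integrate $f(o)\le f(\zeta z)+\langle\nabla f(\zeta z),o\rangle$ against the density. Then use that $e^{\zeta-1}(f(\zeta z)+\langle\nabla f(\zeta z),z\rangle)$ is the derivative of $e^{\zeta-1}f(\zeta z)$.

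The first two rules take $\kappa=1$, $N=n$ and $c(p)=p$, and play $x_t=z_k(p_t)$.

\smallskip\noindent\textbf{Rule (I).} Take $H=1$ and $G=\beta$. Set $v_t(z)=\nabla f_t(\zeta_tz)$ with a fresh $\zeta_t$.

\smallskip\noindent\textbf{Rule (II).} Take $H=\lceil T^{1/3}\rceil$ and $G=2n$. Let $p'$ be the first price of epoch $k-1$. Draw $\zeta$, a uniform $i\in[n]$ and a uniform sign $\varepsilon$. The probe $x_t$ is $\zeta z_k(p')$ with entry $i$ replaced by $(1+\varepsilon)/2$. Let $v_k$ be the constant map $2n\varepsilon f_t(x_t)\1_{\{i\}}$.

\begin{theorem}\label{thm1}
\textbf{(Ratio $1-\frac1e$)} (a) Under full information and with continuously differentiable utilities, rule (I) gives $R_T(1-\frac1e)\le(\beta\sqrt n+4n/\rho)\sqrt T$.

(b) Under bandit feedback, if the utilities are multilinear and $\D$ is a product distribution, rule (II) gives $R_T(1-\frac1e)=\O((n^{3/2}+n/\rho)T^{2/3})$.
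\end{theorem}
\begin{proof}
Let $\pi$ be feasible for \eqref{prob}. For (a), bound $f_t(\pi(p))$ by \eqref{boost} at $z=z_t(p)$ if $t\le\theta$, and by $1$ otherwise. Given $\F_{t-1}$, the vectors $z_t(p)$ and $z_t(p_t)$ have the same law. Lemma \ref{meta} with $o=\pi$ and $\delta=0$ gives the claim.

For (b), the maps $v_k$ are constant, so entry $i$ of $z_k(p)$ depends on $p$ only through $p_i$. Condition on $z_k$ and on $k\le\theta$, where $k\ge2$. Then $z_k(p)$ has independent entries; call its mean $\mu$. By multilinearity and \eqref{fresh},
\[
\E\bar f_k(z_k(p))=\bar f_k(\mu),\qquad\E v_k=\E\nabla\bar f_k(\zeta\mu).
\]
Since $v_k$ is independent of $p$, \eqref{boost} at $z=\mu$ yields
\[
\E\bar f_k(\pi(p))\le\frac{\E\bar f_k(z_k(p))}{1-1/e}+\E\langle v_k,\pi(p)-z_k(p)\rangle.
\]
The expected utility of the epoch is at least $H\,\E\bar f_k(z_k(p))-1$. By \eqref{epochs} and Lemma \ref{meta}, the regret is at most $H\mathcal R+2H+K$.
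\end{proof}

\subsection{Performance analysis with bandit feedback and arbitrary prices}\label{bandit}
Rule (I) evaluates old utilities at points that depend on the new price. Under bandit feedback, the evaluation points have to be chosen before that price is known. We now show how to choose them. Set
\[
L=\lceil\log_2(4nT)\rceil,\qquad N=nL,\qquad\sigma=\lceil(N/\kappa)^{1/4}\rceil,\qquad h=\lceil T^{1/3}\rceil.
\]
We work with set functions on $[N]$ and with vectors $y\in[0,1/\sigma]^N$.

By Lemma \ref{basic}(a), any sets $S_1,\dots,S_N$ give a linear upper bound on $\phi$. We call $S_i$ the \emph{anchor} of $i$. Given samples from the law of $y$, we want a short list of anchors from which a good bound can be assembled for a new $y$.

\paragraph{The basic step.} Let $d\ge2\sigma$, and let $\nu$ be a distribution on $\{y\in[0,1/\sigma]^N:d/2<\|y\|_1\le d\}$. Put $J_d=\lceil2N/(\sigma d)\rceil$. Take independent samples $y^1,\dots,y^{J_d},w^1,\dots,w^\sigma$ from $\nu$. Given these, independently draw
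\[
X_j\sim\sigma y^j,\qquad Y_j\sim y^j,\qquad W_l\sim w^l.
\]
Let $U=\bigcup_lW_l$. Form the clusters $C_j=X_j\setminus\bigcup_{j'<j}X_{j'}$, as in the rounding of \cite{kt}.

For a vector $y$, call $C_j$ \emph{heavy} if $y(C_j)>d/\sigma$, and \emph{light} otherwise. The anchor $S_i(y)$ of $i\in C_j$ is $Y_j$ if $C_j$ is heavy and $U$ if it is light. The \emph{residual} $y^+$ is $y$ with all entries in $\bigcup_jC_j$ set to zero.

Few clusters are heavy, so each can afford its own anchor. In a light cluster, the mass comes in small portions from many different samples. Then $U$ contains many independent elements of the cluster, and one more adds little. The cap $1/\sigma$ lets us enlarge the clusters by a factor $\sigma$, so that fewer of them are needed.

\begin{lemma}\label{step}
Let $y\sim\nu$ be independent of the construction. Then $\E\|y^+\|_1\le\frac12\E\|y\|_1$. Moreover, every normalized monotone submodular $\phi$ satisfies
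\[
\E\Big[\phi(U)+\sum_{j:\,C_j\text{ heavy}}\phi(Y_j)+\frac1\kappa\sum_j\sum_{i\in C_j}y_i\,\phi(i\mid S_i(y))\Big]\le9\sigma\,\E\Phi(y).
\]
\end{lemma}

\paragraph{The anchor table.} Now take $L$ batches of $h$ samples from an arbitrary distribution on $[0,1/\sigma]^N$. For $d\in\{2\sigma,4\sigma,\dots\}$, a vector has \emph{class} $d$ if its $\ell_1$ norm lies in $(d/2,d]$. Since $N\le4^L$, there are at most $2L$ nonempty classes. We define residuals $y=y^{(0)}\succeq\dots\succeq y^{(L)}$ and anchors for every $y$, in $L$ stages.

In stage $a$, compute the residuals after stage $a-1$ of the samples in batch $a$. Class $d$ is \emph{served} if at least $J_d+\sigma$ of them have class $d$. In that case, build a basic step from the first $J_d+\sigma$ of them. If $y^{(a-1)}$ lies in a served class, apply the step of that class to $y^{(a-1)}$. This gives anchors to the covered coordinates that have none yet, and its residual is $y^{(a)}$. Otherwise, set $y^{(a)}=y^{(a-1)}$. Coordinates without an anchor after stage $L$ get the anchor $\emptyset$.

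For each $i$, every stage and class offers at most two anchors. So there is a table of sets $(S_{i,q})$, with $i\in[N]$ and $q\in[\Lambda]$ for $\Lambda=4L^2+1$, such that the final anchors are $S_i(y)=S_{i,q_i(y)}$. The table and the indices $q_i(y)$ are computed in polynomial time, without access to $\phi$.

\begin{lemma}\label{table}
Let $y$ be a further independent sample. For every normalized monotone submodular $\phi$ with values in $[0,1]$,
\[
\E\Big[\phi\Big(\bigcup_iS_i(y)\Big)+\frac1\kappa\sum_iy_i\,\phi(i\mid S_i(y))\Big]\le10\sigma L\,\E\Phi(y)+\frac{25NL}h.
\]
\end{lemma}

To apply this lemma, identify $[N]$ with $[n]\times\{0,\dots,L-1\}$. A set $S$ encodes the action
\[
\mathsf x(S)_i=\max\{2^{-l}:(i,l)\in S\},\qquad\max\emptyset=0.
\]
Let $c(p)_{(i,l)}=2^{-l}p_i$, so that $\langle p,\mathsf x(S)\rangle\le\langle c(p),\1_S\rangle$. The function $\phi_t(S)=f_t(\mathsf x(S))$ is normalized and monotone. It is submodular because $\mathsf x(S\cup S')=\mathsf x(S)\vee\mathsf x(S')$ and $\mathsf x(S\cap S')\preceq\mathsf x(S)\wedge\mathsf x(S')$.

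\smallskip\noindent\textbf{Rule (III).} Take $H=Lh$ and $G=2N\Lambda$. For a state $z$, let $y(z)_i=\min\{\kappa z_i,1/\sigma\}$. In an ordinary round, play $\mathsf x(Y)$ with $Y\sim y(z_k(p_t))$.

At the start of epoch $k\ge2$, build an anchor table from the vectors $y(z_k(p'))$, where $p'$ ranges over the prices of epoch $k-1$. Draw uniform $i\in[N]$ and $q\in[\Lambda]$, and a uniform sign $\varepsilon$. The probe $x_t$ is $\mathsf x(S_{i,q}\cup\{i\})$ if $\varepsilon=1$, and $\mathsf x(S_{i,q})$ otherwise. Set
\[
v_k(z)=2N\Lambda\,\varepsilon f_t(x_t)\,\1\big[\kappa z_i<1/\sigma,\ q_i(y(z))=q\big]\,\1_{\{i\}}.
\]

\begin{theorem}\label{thm2}
\textbf{(Bandit regret bound)} Under A1--A3 and bandit feedback, OLPA with rule (III) runs in time polynomial in $n$ and $T$, and always has $C_T\le0$. For
\[
\alpha=\frac1{22\sigma L}=\Omega\Big(\frac{(\kappa/n)^{1/4}}{\log^{5/4}(4nT)}\Big),
\]
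it satisfies $R_T(\alpha)\le\tilde\O\big((n^{3/2}+n/\rho)\,T^{2/3}\big)+\beta$.
\end{theorem}
\begin{proof}
Each round replays at most $K$ updates, each computable in polynomial time. Since $y(z)\preceq\kappa z$, the hypotheses of Lemma \ref{meta} hold with $\delta=n/H$.

Let $\pi$ be feasible for \eqref{prob}. Set the entries of $\pi(p)$ below $2^{1-L}$ to zero, which loses at most $\beta\sqrt n\,2^{1-L}\le\beta/T$ in utility. Round the other entries down to powers of two. By monotonicity and concavity along rays, this loses at most a factor $2$. We obtain a set $O(p)\subseteq[N]$ with
\begin{equation}\label{round}
f_t(\pi(p))\le2\phi_t(O(p))+\beta/T,\qquad\E\langle c(p),\1_{O(p)}\rangle\le\rho.
\end{equation}

Fix $k\ge2$, and condition on $z_k$ and on $k\le\theta$. Write $\phi=\bar\phi_k$, $z=z_k(p)$, $y=y(z)$ and $O=O(p)$. Averaging $v_k(z)$ over the probe round and $(i,q,\varepsilon)$ gives the vector $v$ with
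\[
v_i=\1[\kappa z_i<1/\sigma]\,\phi(i\mid S_i(y)).
\]
Split $O$ into the elements with $\kappa z_i\ge1/\sigma$ and the rest. Apply Lemma \ref{basic}(c) to the first part and Lemma \ref{basic}(a) to the second. By subadditivity,
\[
\phi(O)\le\sigma\Phi(y)+\phi\Big(\bigcup_iS_i(y)\Big)+\langle v,z\rangle+\langle v,\1_O-z\rangle.
\]
If $v_i\ne0$ then $z_i=y_i/\kappa$. Hence $\langle v,z\rangle\le\frac1\kappa\sum_iy_i\phi(i\mid S_i(y))$. By \eqref{fresh}, $y$ and the samples behind the table are i.i.d. Lemma \ref{table} now gives
\[
\E\phi(O)\le11\sigma L\,\E\Phi(y)+\frac{25NL}h+\E\langle v_k(z),\1_O-z\rangle.
\]

The expected utility of epoch $k$ is at least $H\,\E\Phi(y)-1$. Sum over epochs using \eqref{epochs}, and apply Lemma \ref{meta} with $o(p)=\1_{O(p)}$:
\[
\sum_t\E\phi_t(O(p))\le11\sigma L\Big(\E\sum_tf_t(x_t)+K\Big)+\frac{25NLT}h+H\mathcal R+2H.
\]
Together with \eqref{round} and $2\alpha\le1$, this yields
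\[
R_T(\alpha)\le K+\frac{25NLT}h+H\mathcal R+2H+\beta.
\]
Finally, $K\le T^{2/3}$ and $H\mathcal R\le(2\Lambda N^{3/2}+4N/\rho)\sqrt{HT}+nK/\rho$.
\end{proof}

\section{Lower bound}\label{lower}
\subsection{Hard instances}
The hard distribution has many scenarios. In scenario $j$, the items of a set $A_j$ are cheap. A small hidden subset $I_j\subseteq A_j$ is valuable, while the rest of $A_j$ is nearly worthless even when bought in full. The next lemma shows that a single utility can realize any choice of the hidden sets.

\begin{lemma}\label{hard}
Let $m,b,\ell$ be integers with $b\ge m\ge20\ell^2$, $\ell\ge\max\{6,2\log_2b\}$ and $m^3b\le n$. There are distinct sets $A_1,\dots,A_{2^\ell}\subseteq[n]$, each divided into $m$ parts of size at least $b/8$, with the following property.

For each $j$, let $I_j$ consist of one arbitrary element from each part of $A_j$. Then there is a normalized, monotone, DR-submodular $g:[0,1]^n\to[0,m]$ such that, for all $j$ and $x$,
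\begin{equation}\label{hardeq}
g(\1_{I_j})\ge m/2,\qquad g(x)\le10\ell^2+x(I_j)+x([n]\setminus A_j).
\end{equation}
Moreover, $g$ is a minimum of finitely many functions $a+x(E)$ with $a\in\mathbb Z$ and $E\subseteq[n]$.
\end{lemma}

\begin{theorem}\label{thm3}
\textbf{(Lower bound)} Let $n\ge2$, $m=\lfloor(n/\kappa)^{1/4}\rfloor$ and $\ell=\lceil\log_2(n^2TQ)\rceil$. Assume $m\ge20\ell^2$, and let $\rho=1/\kappa$. There is a distribution $\D$ such that, for every randomized learner with $Q$-bit feedback, some instance $f_1=\dots=f_T=f$ satisfying A2 with $\beta\le\sqrt n$ has
\[
\OPT\ge\frac T2,\qquad\E\sum_tf(x_t)\le\frac{11\ell^2T+8\,\E C_T}m.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{hard} with $b=\kappa m$. Its hypotheses hold because $\ell\ge2\log_2n$ and $n\ge m^3b\ge20^4$. Let $\D$ pick $j\in[2^\ell]$ uniformly and post price $1/b$ on $A_j$ and $1$ elsewhere. Choose the sets $I_j$ independently and uniformly, and let $f=g/m$. The policy that buys $\1_{I_j}$ in scenario $j$ pays $m/b=\rho$. Hence $\OPT\ge T/2$.

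Fix a round $t$. Condition on the learner's coins and on the earlier scenarios, which are independent of the hidden sets. Let $\Psi$ be the feedback received so far. Then $x_t$ is a function of $\Psi$ and the current scenario $j_t$. That scenario is uniform and independent of $(\Psi,I_1,\dots,I_{2^\ell})$.

The string $\Psi$ has at most $TQ$ bits, and the $I_j$ are independent. So the mutual informations between $I_j$ and $\Psi$ sum to at most $TQ\ln2$. Let $\Delta_j$ be the total variation distance between the law of $(I_j,\Psi)$ and the product of its marginals. The inequalities of Pinsker and Jensen give
\[
2^{-\ell}\sum_j\Delta_j\le\sqrt{TQ/2^\ell}\le1/m.
\]
Each element of $A_j$ lies in $I_j$ with probability at most $8/b$. Since $x(I_j)\in[0,m]$ for every action $x$, it follows that
\[
\E\,x_t(I_{j_t})\le\frac8b\,\E\,x_t(A_{j_t})+1.
\]
By \eqref{hardeq}, $\E g(x_t)\le10\ell^2+1+8\,\E\langle p_t,x_t\rangle$. Sum over $t$, and use $\sum_t\langle p_t,x_t\rangle=T+C_T$ and $\ell^2\ge9$. The claimed inequality then holds on average over the hidden sets, and so for some choice of them.
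\end{proof}

\begin{corollary}\label{cor}
Fix $a\ge1$ and let $n\ge2$. Suppose that a learner receives at most $(nT)^a$ bits per round. Suppose also that it keeps $R_T(\alpha)$ and $\E C_T$ below $n^aT^{1-1/a}$ whenever $\beta\le n$ and $\rho\ge1/n$. If $T\ge n^{a(a+1)}$, then $\alpha=\O((\kappa/n)^{1/4}\log^2T)$, with a constant depending only on $a$.
\end{corollary}
\begin{proof}
We have $\ell=\O(\log T)$. If $m<20\ell^2$, the claim follows from $\alpha\le1$. Otherwise use $n^aT^{1-1/a}\le T/n$ in Theorem \ref{thm3}, which gives $\alpha/2\le(11\ell^2+8)/m+1/n$.
\end{proof}

Theorem \ref{thm2} and Corollary \ref{cor} show that the optimal ratio is $\tilde\Theta((\kappa/n)^{1/4})$.

\paragraph{Remark (exact queries).} At any point $x$, some piece $a+x(E)$ of $g$ is active, and then $0\le a\le m$. Naming this piece takes at most $2n$ bits. It reveals the exact value and a supergradient, which is the gradient wherever $g$ is differentiable. So Theorem \ref{thm3} with $Q=2n(q+1)$ covers exact bandit feedback followed by $q$ adaptive value and gradient queries per round.

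\paragraph{Remark (smooth utilities).} On $\{0,1\}^n$, the function $g$ is a matroid rank function. Its multilinear extension also satisfies \eqref{hardeq}. Hence Theorem \ref{thm3} holds for multilinear utilities too. By Theorem \ref{thm1}, for these utilities the polynomial loss requires both limited feedback and dependent prices.

\subsection{Relation with previous results}
\begin{itemize}
\item The algorithm of \cite{rsf} uses $f_t$ through $\sqrt T$ gradient calls in round $t$. Against a fixed action, this access suffices for the ratio $1-\frac1e$. Against policies, it improves on one bit per round by at most logarithmic factors in the ratio.
\item Goemans et al.\ \cite{ghim} approximate a fixed monotone submodular function everywhere within $\O(\sqrt n\log n)$, using polynomially many exact queries. Planning with such a sketch guarantees a ratio of about $n^{-1/2}$. Theorem \ref{thm2} loses only $n^{1/4}$, and allows adversarial utilities and one evaluation per round.
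\item Balcan and Harvey \cite{bh} built matroids from lossless expanders to prove a $\tilde\Omega(n^{1/3})$ lower bound for predicting values. A learner may act well without predicting values, so this is a different question. The outer level of Lemma \ref{hard} follows their construction. We add an inner level that hides one valuable item among $\Theta(b)$ cheap ones using only $b$ coordinates.
\item Balkanski, Rubinstein and Singer \cite{brs} found the same exponent $1/4$ for optimization from non-adaptive samples under one cardinality constraint. There, adaptive queries restore the ratio $1-\frac1e$. Our lower bound allows adaptive queries.
\end{itemize}

\section{Conclusion and future work}
We determined, up to logarithmic factors, how well a budgeted learner with limited feedback can respond to prices under diminishing returns. The ratio is $(\kappa/n)^{1/4}$, compared with $1-\frac1e$ under full information. Several questions remain. Our ratio contains powers of $\log T$ that may be removable, and we do not know whether the $T^{2/3}$ regret can be lowered to $\sqrt T$. Rule (III) uses that every point of the cube can be played, so additional per-round constraints need new ideas. It is also open which natural classes, such as coverage functions, admit a constant ratio under dependent prices.

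\begin{thebibliography}{99}\small
\bibitem{alaei} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM J. Comput.}, 2014.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{bls} A. Badanidiyuru, J. Langford and A. Slivkins. Resourceful contextual bandits. \emph{COLT}, 2014.
\bibitem{bh} M.-F. Balcan and N. Harvey. Learning submodular functions. \emph{STOC}, 2011.
\bibitem{brs} E. Balkanski, A. Rubinstein and Y. Singer. The limitations of optimization from samples. \emph{STOC}, 2017.
\bibitem{blm} S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Oper. Res.}, 2023.
\bibitem{bian} A. Bian, B. Mirzasoleiman, J. Buhmann and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. \emph{AISTATS}, 2017.
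\bibitem{chk} L. Chen, H. Hassani and A. Karbasi. Online continuous submodular maximization. \emph{AISTATS}, 2018.
\bibitem{fr} D. P. Foster and A. Rakhlin. On submodular contextual bandits. Preprint, 2021.
\bibitem{ghim} M. Goemans, N. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. \emph{SODA}, 2009.
\bibitem{isss} N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 2022.
\bibitem{kt} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 2002.
\bibitem{lwz} H. Liu, C.-Y. Wei and J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. \emph{NeurIPS}, 2023.
\bibitem{nwf} G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 1978.
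\bibitem{no} G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. \emph{COLT}, 2020.
\bibitem{nv} G. Neu and M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. \emph{NeurIPS}, 2014.
\bibitem{naq} G. Nie, V. Aggarwal and C. Quinn. Gradient methods for online DR-submodular maximization with stochastic long-term constraints. \emph{NeurIPS}, 2024.
\bibitem{nt} I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
\bibitem{rsf} P. Raut, O. Sadeghi and M. Fazel. Online DR-submodular maximization with stochastic cumulative constraints. arXiv:2005.14708, 2020.
\bibitem{sf} O. Sadeghi and M. Fazel. Online continuous DR-submodular maximization with long-term budget constraints. \emph{AISTATS}, 2020.
\bibitem{sz} J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. \emph{NeurIPS}, 2023.
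\bibitem{sg} M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. \emph{NeurIPS}, 2008.
\bibitem{wan} Z. Wan, J. Zhang, W. Chen, X. Sun and Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. \emph{ICML}, 2023.
\bibitem{wz} Z. Wan and Z. Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627, 2026.
\bibitem{boost} Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. \emph{ICML}, 2022.
\bibitem{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{basic}}
(a) Let $S=\bigcup_iS_i$. Then $\phi(O)\le\phi(S\cup O)\le\phi(S)+\sum_{i\in O}\phi(i\mid S)$, and $\phi(i\mid S)\le\phi(i\mid S_i)$.

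(b) By submodularity and independence,
\[
y_i\,\E\phi(i\mid Y)\le\E\big[\1[i\in Y]\,\phi(i\mid Y\cap[i-1])\big].
\]
The sum of the right-hand sides telescopes to $\Phi(y)$.

(c) The function $\Phi$ is normalized, monotone and concave along rays. Hence $\Phi(y)\ge\Phi(\1_O/\sigma)\ge\phi(O)/\sigma$.

(d) Scan $C$ in increasing order. Let $u_i=1-y(C\cap[i-1])/(1+s)$, which is at least $1/(1+s)$. If nothing has been selected and $i\in Y$, select $i$ with probability $1/((1+s)u_i)$. By induction, nothing is selected before $i$ with probability $u_i$, independently of whether $i\in Y$. So $i$ is selected with probability $y_i/(1+s)$. For the last claim, take $C=[N]$ and $s=\|y\|_1$. The selected element has value at most $\phi(Y)$. \qed

\section{Proof of Lemma \ref{meta}}
Each $s_k$ lies in $[0,n]$, so the stopping test ensures $\sum_{k\le\theta}s_k\le\rho K$. The total payment is therefore at most $\kappa H\rho K\le\kappa B_T$.

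Projected gradient ascent with step $\eta$, diameter $D$ and at most $K$ gradients of norm at most $G'$ has regret at most $D^2/(2\eta)+\eta KG'^2/2$ \cite{zink}. Apply this to $z_k(p)$ and to $\lambda_k$. On every run, for every $p$ and every $\lambda\in[0,1/\rho]$,
\begin{align}
\sum_{k\le\theta}\langle v_k(z_k(p))-\lambda_kc(p),\,o(p)-z_k(p)\rangle&\le(G+\sqrt N/\rho)\sqrt{NK},\label{primal}\\
\sum_{k\le\theta}(\lambda_k-\lambda)(\rho-s_k)&\le n\sqrt K/\rho.\label{dual}
\end{align}
The history $\F_{k-1}$ determines $\1[k\le\theta]$, $\lambda_k$ and $z_k$. So the hypotheses give
\begin{equation}\label{link}
\E\sum_{k\le\theta}\lambda_k\langle c(p),o(p)-z_k(p)\rangle\le\E\sum_{k\le\theta}\lambda_k(\rho-s_k)+\frac{\delta K}\rho.
\end{equation}
If $\theta=K$, take $\lambda=0$ in \eqref{dual}. If $\theta<K$, then $\sum_{k\le\theta}s_k>\rho K-2n$, and we take $\lambda=1/\rho$. In both cases,
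\[
\sum_{k\le\theta}\lambda_k(\rho-s_k)\le-(K-\theta)+\frac{2n+n\sqrt K}\rho.
\]
Combine this with \eqref{primal} and \eqref{link}, and use $n\le N$. \qed

\section{Proof of Lemma \ref{step}}
Write $J=J_d$, $\mu=\E y$, $r=\E\Phi(y)$ and $s=d/\sigma\ge2$. Since $d/2<\|y\|_1\le N/\sigma$, we have $2N/(\sigma d)>1$. Hence $J\le4N/(\sigma d)$.

\paragraph{The residual.} The sets $X_j$ are independent, and each contains $i$ with probability $\sigma\mu_i$. Using $ue^{-u}\le1/e$,
\[
\E\|y^+\|_1=\sum_i\mu_i(1-\sigma\mu_i)^J\le\frac N{e\sigma J}\le\frac d{2e}\le\frac12\E\|y\|_1.
\]

\paragraph{Summing over clusters.} Given $(y^j,Y_j)$, the event $i\in C_j$ has probability $\sigma y_i^j(1-\sigma\mu_i)^{j-1}$. Also $\sum_j\sigma\mu_i(1-\sigma\mu_i)^{j-1}\le1$. So any non-negative functions $u_i$ satisfy
\begin{equation}\label{charge}
\E\sum_j\sum_{i\in C_j}\mu_i\,u_i(Y_j)\le\E\sum_iy^1_i\,u_i(Y_1).
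\end{equation}

\paragraph{Values of the anchors.} Subadditivity gives $\E\phi(U)\le\sigma r$. A heavy cluster has $y(C_j)/s>1$. So \eqref{charge} with $u_i=\phi$ gives
\[
\E\sum_{j:\,C_j\text{ heavy}}\phi(Y_j)\le\frac1s\,\E\sum_j\mu(C_j)\phi(Y_j)\le\frac1s\,\E\big[\|y^1\|_1\phi(Y_1)\big]\le\sigma r.
\]

\paragraph{Light clusters.} Condition on all triples $(y^j,X_j,Y_j)$, and fix $j$. For $i\in C_j$, let $\mu_i'=\E\big[y_i\,\1[y(C_j)\le s]\big]$.

For each $l\in[\sigma]$, if $w^l(C_j)\le s$, select at most one element $\xi_l$ of $W_l\cap C_j$ by Lemma \ref{basic}(d). Otherwise select nothing. An empty selection counts as an element of marginal value zero. The $\xi_l$ are i.i.d., and $\xi_l=i$ with probability $\mu'_i/(1+s)$.

Let $\Xi\subseteq U$ be the set of selected elements, and let $\xi$ be one more independent copy. By submodularity, each of the $\sigma$ increments $\phi(\xi_l\mid\{\xi_1,\dots,\xi_{l-1}\})$ has expectation at least $\E\phi(\xi\mid\Xi)$. Therefore
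\[
\sum_{i\in C_j}\frac{\mu_i'}{1+s}\,\E\phi(i\mid U)\le\E\phi(\xi\mid\Xi)\le\frac{\E\phi(\Xi)}\sigma\le\frac{\phi(Y_j)}\sigma+\sum_{i\in C_j}\frac{\mu'_i}{1+s}\,\phi(i\mid Y_j).
\]
The last step is Lemma \ref{basic}(a) with every anchor equal to $Y_j$.

\paragraph{The marginal terms.} Multiply the last display by $1+s$. Since $y$ is independent of $U$, its left side becomes the expected contribution of $C_j$ when it is light. The expected contribution when it is heavy is $\sum_{i\in C_j}(\mu_i-\mu_i')\phi(i\mid Y_j)$. Adding the two,
\[
\E\sum_{i\in C_j}y_i\,\phi(i\mid S_i(y))\le\frac{1+s}\sigma\,\phi(Y_j)+\sum_{i\in C_j}\mu_i\,\phi(i\mid Y_j).
\]
Sum over $j$ and remove the conditioning. By \eqref{charge} and Lemma \ref{basic}(b), the second terms total at most $r$. The first terms total
\[
J\,\frac{1+s}\sigma\,r\le\frac{4N}{\sigma d}\cdot\frac{3d}{2\sigma^2}\,r=\frac{6N}{\sigma^3}\,r\le6\kappa\sigma r.
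\]
The quantity in the lemma is thus at most $\big(2\sigma+(1+6\kappa\sigma)/\kappa\big)r\le9\sigma r$. \qed

\section{Proof of Lemma \ref{table}}
Fix a stage $a$ and condition on the earlier stages. The vector $y^{(a-1)}$ and the $h$ residuals of batch $a$ are then i.i.d. Condition further on their classes. They remain independent, and each follows the conditional law of its class. So Lemma \ref{step} applies whenever the class of $y^{(a-1)}$ is served.

Let $\Gamma_a$ be the quantity inside the expectation in Lemma \ref{step}, for the step applied to $y^{(a-1)}$. Put $\Gamma_a=0$ if no step is applied. Then
\[
\E\Gamma_a\le9\sigma\,\E\Phi(y^{(a-1)})\le9\sigma\,\E\Phi(y).
\]
A coordinate that receives its anchor in stage $a$ has $y_i^{(a-1)}=y_i$. A coordinate that is never covered has $y_i^{(L)}=y_i$. By subadditivity,
\[
\phi\Big(\bigcup_iS_i(y)\Big)+\frac1\kappa\sum_iy_i\phi(i\mid S_i(y))\le\sum_{a=1}^L\Gamma_a+\sum_iy_i^{(L)}\phi(\{i\}).
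\]
Let $M_a=\E\big[\|y^{(a)}\|_1\,\1[\|y^{(a)}\|_1>\sigma]\big]$. By Lemma \ref{basic}(d) and $\phi\le1$, the last sum has expectation at most $(1+\sigma)\E\Phi(y)+M_L$. Since $L\ge2$, we have $1+\sigma\le\sigma L$. It remains to bound $M_L$.

Among the $h+1$ vectors of stage $a$, at most $J_d+\sigma$ have class $d$ and share it with fewer than $J_d+\sigma$ others. By exchangeability, the probability that $y^{(a-1)}$ has class $d$ and that this class is not served is at most $(J_d+\sigma)/h$. On that event its norm is at most $d$. Since $J_d\le4N/(\sigma d)$ and $d<2N/\sigma$, we have $d(J_d+\sigma)\le6N$.

So the at most $2L$ unserved classes contribute at most $12NL/h$ to $M_a$. By Lemma \ref{step}, the served classes contribute at most $M_{a-1}/2$. Vectors of norm at most $\sigma$ contribute nothing. Hence $M_a\le M_{a-1}/2+12NL/h$. Using $M_0\le N$ and $2^L\ge h$,
\[
M_L\le2^{-L}N+\frac{24NL}h\le\frac{25NL}h.
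\]
This completes the proof. \qed

\section{Proof of Lemma \ref{hard}}
\paragraph{The sets $A_j$.} Arrange $m^3b$ coordinates in $m$ rows. Each row has $m^2$ \emph{blocks}, and each block is a copy of $[b]$. The function $g$ will ignore any other coordinates.

For each $j\in[2^\ell]$, independently choose a uniform subset $P_j\subseteq[b]$ and one uniform block in each row. Let $\mathcal M_j$ be the set of these $m$ blocks, and write $\mathcal M_J=\bigcup_{j\in J}\mathcal M_j$. We claim that with positive probability:
\begin{enumerate}
\item[(i)] any $\ell$ of the sets $P_j$ have at most $3\ell$ common elements;
\item[(ii)] $|P_j\setminus P_{j'}|\ge b/8$ for all $j\ne j'$;
\item[(iii)] $|\mathcal M_J|\ge|J|(m-2\ell)$ whenever $|J|\le2m$.
\end{enumerate}
Since $b\le2^{\ell/2}$, property (i) fails with probability at most $2^{\ell^2}(b2^{-\ell})^{3\ell}\le2^{-\ell^2/2}$. By Hoeffding's inequality and $b\ge64\ell$, property (ii) fails with probability at most $4^\ell e^{-b/32}\le(4/e^2)^\ell$.

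For (iii), fix $J$ of size $u\le2m$ and expose its $um$ block choices one at a time. Each repeats an earlier block with conditional probability at most $u/m^2\le2/m$. So $2\ell u$ repeats occur with probability at most
\[
\binom{um}{2\ell u}(2/m)^{2\ell u}\le(e/\ell)^{2\ell u}\le2^{-2\ell u}.
\]
A union bound over $J$ gives $\sum_{u\ge1}2^{-\ell u}\le2^{1-\ell}$. The three failure probabilities sum to less than $1$.

Fix such a choice. Let $A_j$ be the union of the copies of $P_j$ in the blocks of $\mathcal M_j$. These copies are its $m$ parts. By (ii), they have size at least $b/8$ and the sets $A_j$ are distinct. Given the hidden sets, put $Z_j=A_j\setminus I_j$.

\paragraph{The inner level.} Let $w=5\ell$, and fix a block $V$. For $J\subseteq\{j:V\in\mathcal M_j\}$, let $E_J=V\cap\bigcap_{j\in J}Z_j$, with $E_\emptyset=V$. Define
\[
g_{V,J}(x)=w-|J|+x(V\setminus E_J),\qquad g_V(x)=\min\Big\{x(V),\ \min_{|J|\le\ell}g_{V,J}(x)\Big\}.
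\]
This function is normalized, monotone and at most $w$.

We show that $g_V$ is lattice submodular. For $E,E'\subseteq V$ and $x,x'$ in the cube, checking each coordinate gives
\begin{equation}\label{uncross}
x(V\setminus E)+x'(V\setminus E')\ge(x\vee x')(V\setminus(E\cup E'))+(x\wedge x')(V\setminus(E\cap E')).
\end{equation}
Consider the terms attaining $g_V(x)$ and $g_V(x')$. There are three cases.
\begin{itemize}
\item One of them is the term $x\mapsto x(V)$. Apply \eqref{uncross} with the corresponding set empty. Use that term at $x\wedge x'$ and the other term at $x\vee x'$.
\item They have indices $J,J'$ with $|J\cup J'|\le\ell$. Then $E_{J\cap J'}\supseteq E_J\cup E_{J'}$ and $E_{J\cup J'}=E_J\cap E_{J'}$. By \eqref{uncross}, their sum is at least $g_{V,J\cap J'}(x\vee x')+g_{V,J\cup J'}(x\wedge x')$.
\item They have indices $J,J'$ with $|J\cup J'|>\ell$. Then $|E_J\cap E_{J'}|\le3\ell$ by (i). By \eqref{uncross}, their sum is at least $2w-2\ell+(x\wedge x')(V)-3\ell=w+(x\wedge x')(V)$.
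\end{itemize}
In each case the sum is at least $g_V(x\vee x')+g_V(x\wedge x')$.

Next, for $V\in\mathcal M_j$ we have
\begin{equation}\label{inner}
g_V(\1_{Z_j})=w-1,\qquad g_V(\1_{A_j})=w.
\end{equation}
Indeed, $J=\{j\}$ gives these two values and $J=\emptyset$ gives $w$. At both points, (ii) shows that $x(V)\ge b/8-1$, and that any $J$ containing some $j'\ne j$ gives at least $w-\ell+b/8-1$. Both bounds are at least $w$, since $b/8\ge15\ell$.

Let $g_0=\sum_Vg_V$. It is normalized, monotone, lattice submodular and $1$-Lipschitz in the $\ell_1$ norm. By \eqref{inner}, $g_0(\1_{Z_j})=m(w-1)$.

\paragraph{The outer level.} Let $r=10\ell^2$ and $\gamma=m(w-1)-r\ge0$. For $J\subseteq[2^\ell]$, let $Z_J=\bigcup_{j\in J}Z_j$. Define
\[
\psi(x,J)=g_0(x\vee\1_{Z_J})-\gamma|J|,\qquad g(x)=\min\Big\{m,\ \min_{|J|\le m}\psi(x,J)\Big\}.
\]
On the cube, $x\vee\1_{Z_J}$ sets the entries in $Z_J$ to $1$ and keeps the others. So $g$ is a minimum of functions $a+x(E)$ with integer $a$. In particular, it is monotone and concave.

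By \eqref{inner} and (iii), for $|J|\le2m$,
\begin{equation}\label{expand}
\psi(x,J)\ge(w-1)|\mathcal M_J|-\gamma|J|\ge|J|\big(r-2\ell(w-1)\big)\ge|J|.
\end{equation}
Hence $g\ge0$, and $J=\emptyset$ gives $g(0)=0$. It also follows that $g(x)\le\psi(x,J)$ for all $|J|\le2m$, because $\psi(x,J)>m$ when $m<|J|\le2m$.

Since $g_0$ is monotone and lattice submodular,
\[
\psi(x,J)+\psi(x',J')\ge\psi(x\vee x',J\cup J')+\psi(x\wedge x',J\cap J').
\]
If $|J|,|J'|\le m$, the right side is at least $g(x\vee x')+g(x\wedge x')$. This proves the lattice inequality for $g$ when $g(x),g(x')<m$. If instead $g(x)=m$, say, it follows from $g(x\vee x')\le m$ and monotonicity. Being lattice submodular and concave, $g$ is DR-submodular.

\paragraph{The two inequalities.} Taking $J=\{j\}$ gives
\[
g(x)\le g_0(\1_{Z_j})+x([n]\setminus Z_j)-\gamma=r+x(I_j)+x([n]\setminus A_j).
\]
This is the second inequality in \eqref{hardeq}. It also shows that $g(\1_{Z_j})\le r$.

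For the first inequality, let $|J|\le m$ and $J'=J\cup\{j\}$. By \eqref{inner}, at the point $\1_{A_j}\vee\1_{Z_{J'}}$ every block of $\mathcal M_j$ contributes $w$ to $g_0$. Every other block of $\mathcal M_{J'}$ contributes at least $w-1$. Using $Z_j\subseteq A_j$, $\gamma\ge0$ and \eqref{expand},
\[
\psi(\1_{A_j},J)\ge\psi(\1_{A_j},J')\ge m+(w-1)|\mathcal M_{J'}|-\gamma|J'|\ge m.
\]
Thus $g(\1_{A_j})=m$. By subadditivity, $g(\1_{I_j})\ge g(\1_{A_j})-g(\1_{Z_j})\ge m-r\ge m/2$. \qed

\end{document}
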